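\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\popt}{p_{\rm opt}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{An adaptive BDDC algorithm for mortar discretizations that matches every scaling and coarse space up to constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive balancing domain decomposition by constraints (BDDC) algorithms guarantee a prescribed condition number. We ask whether the primal unknowns they select are needed. The setting is the Lagrange multiplier system of a mortar discretization, with positive definite local Schur complements and at most $C_F$ interfaces per subdomain, $C_F\ge2$. A one-parameter family of interface eigenvalue problems gives a lower bound on the number of primal unknowns which holds for every scaling and every coarse space. From local eigenvalue problems we then build an algorithm with a new scaling and a locally corrected averaging operator. If some standard BDDC method with $p$ primal unknowns has all its eigenvalues below the tolerance $\Theta$, the new algorithm has condition number at most $8C_F^2\Theta$ and at most $Cp$ primal unknowns, where $C$ depends only on $C_F$. High-contrast examples show that deluxe scaling can need a fixed fraction of all interface unknowns where another scaling needs none. They also show that, with the standard averaging, no selection rule based on the two subdomains at an interface can have such a guarantee.
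\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Mortar methods \cite{BMP,Wo} couple independently meshed subdomains by Lagrange multipliers. BDDC algorithms \cite{Do,MDT} precondition the resulting interface systems, and are specified by a scaling on each interface and a set of primal unknowns. The primal unknowns form the only global problem, so one wants as few of them as the required convergence rate allows.

For rough coefficients the primal unknowns are chosen by local eigenvalue problems. Mandel and Soused\'ik \cite{MS} pose these on pairs of subdomains. Smaller problems on single interfaces, most of them built from parallel sums, are analyzed in \cite{KC,KRR,CW,KCW,PD}. Peng, Shu and Wang \cite{PSW} applied the parallel sum approach to the multiplier system of a mortar method, where there are no vertex unknowns. For a tolerance $\Theta$ they proved the condition number bound $2C_F^2\Theta$, with $C_F$ the largest number of interfaces of a subdomain. In their tests with random coefficients on conforming partitions, multiplicity scaling makes more than half of the unknowns primal, and deluxe scaling \cite{DW} only a few percent.

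This difference suggests a question. Could a third scaling, with another coarse space, do much better again, and can local computations come close to the best of all choices? The optimality results known to us answer narrower questions. For a \emph{fixed scaling}, the best constraints are given by global eigenvectors, and the pairwise problems minimize a local indicator of the condition number \cite{MS,MSS}. Deluxe scaling is optimal for the \emph{parallel sum eigenvalue problem} \cite{PD}, but that problem expresses only a sufficient condition for fast convergence. We know of no earlier algorithm that has been compared, problem by problem, with all scalings and all coarse spaces. In adaptive mesh refinement a guarantee of this kind is called instance optimality \cite{DKS}.

In this paper we prove such a guarantee for the system of \cite{PSW}, assuming positive definite local Schur complements. Let $S_k^{(i)},S_k^{(j)}$ be the diagonal blocks of the two local matrices at an interface $F_k$, and $\bar S_k^{(i)},\bar S_k^{(j)}$ their Schur complements onto $F_k$. The central quantity $m_k$ is the maximum over $t>0$ of the number of eigenvalues $\lambda\ge\Theta$ of
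\begin{align}\label{family}
\big(S_k^{(j)}:tS_k^{(i)}\big)v=\lambda\big(\bar S_k^{(i)}+t\bar S_k^{(j)}\big)v ,
\end{align}
where the colon denotes the parallel sum. Up to a factor depending on $C_F$, every standard BDDC method with eigenvalues below $\Theta$ has at least $\sum_km_k$ primal unknowns (Theorem \ref{thm:lower}). Conversely, we construct an algorithm with at most $2C_F\sum_km_k$ primal unknowns and condition number at most $8C_F^2\Theta$ (Theorem \ref{thm:main}). The coefficients, the meshes, the polynomial degree and the number of subdomains do not enter the constants.

The new algorithm adds one local solve per subdomain to the averaging operator, so it lies outside the standard class with which it is compared. Some departure from the usual design is necessary: with the standard averaging, no rule that inspects only the two subdomains at an interface is instance optimal (Theorem \ref{thm:nogo}). Deluxe scaling is not optimal up to a constant either, even with its best coarse space (Theorem \ref{thm:deluxe}).

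We use the following notation. For a symmetric positive definite (SPD) matrix $A$, let $\|x\|_A^2=x^TAx$. The parallel sum \cite{AD} of two SPD matrices is $A:B=(A^{-1}+B^{-1})^{-1}$. If $x=a+b$, then
\begin{align}\label{parsum}
\|a\|_A^2+\|b\|_B^2=\|x\|_{A:B}^2+\|a-(A+B)^{-1}Bx\|_{A+B}^2 .
\end{align}
Thus $\|x\|_{A:B}^2$ is the least value of the left side, and the best splitting is linear in $x$. For a real quadratic form $q$, $\ind q$ is the largest dimension of a subspace on which $q$ is positive definite.

Section \ref{sec:2} describes the discrete system and the class of methods used for comparison. Section \ref{sec:3} treats the interface problems and proves the lower bound. The algorithm is defined in Section \ref{sec:4} and analyzed in Section \ref{sec:5}. Section \ref{sec:6} contains the examples, and Section \ref{sec:7} concludes.

\section{Model problem and Schur complement system}\label{sec:2}

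Consider $-\nabla\cdot(\rho\nabla u)+\varepsilon u=f$ in a polygon $\Omega$, with $u=0$ on $\partial\Omega$ and bounded coefficients $\rho\ge\rho_{\min}>0$, $\varepsilon\ge0$. The domain is divided into subdomains $\Omega_1,\dots,\Omega_N$ with interfaces $F_1,\dots,F_M$, and $\cM_i$ is the set of indices of the interfaces of $\Omega_i$. Each subdomain carries its own $\mathcal P_s$ Lagrange space $X(\Omega_i)$, whose functions vanish on $\partial\Omega$. Each interface carries a multiplier space $U_k$, identified with $\mathbb R^{n_k}$.

Put $W^{(i)}=\oplus_{k\in\cM_i}U_k$. The local Schur complement $S^{(i)}$ is the symmetric matrix on $W^{(i)}$ with
\begin{align}\label{defS}
w^TS^{(i)}w=\max_{0\ne v\in X(\Omega_i)}
\frac{\big(\sum_{k\in\cM_i}\sigma_{ik}\int_{F_k}v\,w_k\big)^2}{\int_{\Omega_i}(\rho|\nabla v|^2+\varepsilon v^2)} .
\end{align}
Here the signs $\sigma_{ik}=\pm1$ are opposite on the two sides of $F_k$, and the local forms in the denominator are taken to be coercive, as in \cite{PSW}. The matrix of the multiplier system on $\hat W=\oplus_kU_k$ is $\hat S=\sum_iR_i^TS^{(i)}R_i$, where $R_i:\hat W\to W^{(i)}$ is the restriction. Sections \ref{sec:3}--\ref{sec:5} use only the following properties.

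\begin{assumption}\label{ass}
Every $S^{(i)}$ is SPD. Every interface belongs to exactly two subdomains, and two subdomains share at most one interface. There is an integer $C_F\ge2$ with $\#\cM_i\le C_F$ for all $i$.
\end{assumption}

Several interfaces between the same two subdomains can always be merged into one. Whenever $k\in\cM_i$, the letter $j$ stands for the other subdomain at $F_k$.

For $x\in U_k$, let $H_k^{(i)}x\in W^{(i)}$ be the extension of $x$ with least $S^{(i)}$-norm. That norm is $\|x\|_{\bar S_k^{(i)}}$, and the norm of the extension by zero is $\|x\|_{S_k^{(i)}}$. Hence
\begin{align}\label{basic}
\|w_k\|_{\bar S_k^{(i)}}^2\le\|w\|_{S^{(i)}}^2\le C_F\sum_{l\in\cM_i}\|w_l\|_{S_l^{(i)}}^2,\qquad w\in W^{(i)},\ k\in\cM_i .
\end{align}

Let $W=\oplus_iW^{(i)}$, with $\|w\|^2=\sum_i\|w^{(i)}\|_{S^{(i)}}^2$. We regard $\hat W$ as the subspace of $W$ on which $w_k^{(i)}=w_k^{(j)}$ for all $k$. A \emph{scaling} is any family of real matrices with $D_k^{(i)}+D_k^{(j)}=I$. It defines the averaging operator $E_D:W\to\hat W$,
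\begin{align*}
(E_Dw)_k=D_k^{(i)}w_k^{(i)}+D_k^{(j)}w_k^{(j)} .
\end{align*}
Multiplicity scaling is $D_k^{(i)}=\frac12I$, and deluxe scaling is $D_k^{(i)}=(S_k^{(i)}+S_k^{(j)})^{-1}S_k^{(i)}$.

The primal constraints define a space $\tilde W$ with $\hat W\subset\tilde W\subset W$. Its codimension $p$ in $W$ is the number of primal unknowns. We say that $\tilde W$ is of \emph{interface type} if, for some subspaces $Z_k\subset U_k$,
\begin{align}\label{itype}
\tilde W=\{w\in W:\ \phi^T(w_k^{(i)}-w_k^{(j)})=0\ \text{ for all }\phi\in Z_k\text{ and all }k\}.
\end{align}
In this case $p=\sum_kp_k$ with $p_k=\dim Z_k$.

Let $\tilde S$ be the matrix of $\|\cdot\|^2$ on $\tilde W$, and let $E:\tilde W\to\hat W$ be linear and equal to the identity on $\hat W$. The BDDC preconditioner and the preconditioned operator are
\begin{align}\label{bddc}
M_{BDDC}^{-1}=E\tilde S^{-1}E^T,\qquad \hat G=M_{BDDC}^{-1}\hat S .
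\end{align}
We call the method \emph{standard} if $E=E_D$ for some scaling. The algorithm of \cite{PSW} is standard and of interface type. It takes one primal unknown for each eigenvalue above $\Theta$ of
\begin{align}\label{psw}
\big((D_k^{(i)})^TS_k^{(j)}D_k^{(i)}+(D_k^{(j)})^TS_k^{(i)}D_k^{(j)}\big)v=\lambda\big(\bar S_k^{(i)}:\bar S_k^{(j)}\big)v .
\end{align}

We recall the usual description of the spectrum (cf.\ \cite{MDT,PD}). With adjoints taken in the energy inner product, $\hat G=EE^*=I+XX^*$, where $X$ is the restriction of $E$ to the orthogonal complement of $\hat W$ in $\tilde W$. If $y$ is the component of $w$ in that complement, then $\|w-Ew\|^2=\|y\|^2+\|Xy\|^2$. Therefore $\lambda_{\min}(\hat G)\ge1$ and
\begin{align}\label{lmax}
\lambda_{\max}(\hat G)=\max_{0\ne w\in\tilde W}\frac{\|Ew\|^2}{\|w\|^2}
=\max\Big\{1,\max_{0\ne w\in\tilde W}\frac{\|w-Ew\|^2}{\|w\|^2}\Big\}.
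\end{align}
The complement has dimension $\dim\hat W-p$. So if $p\ge1$, then $\lambda_{\min}(\hat G)=1$ and $\lambda_{\max}(\hat G)$ is the condition number $\kappa(\hat G)$.

For $\Theta>1$, let $\popt(\Theta)$ be the least $p$ among all standard methods of interface type with $\lambda_{\max}(\hat G)<\Theta$. Let $\popt^*(\Theta)\le\popt(\Theta)$ be the least $p$ when $\tilde W$ is arbitrary, so that the constraints may be global. Both minima run over all scalings. Our lower bounds rest on one consequence of \eqref{lmax}. For a standard method with $\lambda_{\max}(\hat G)<\Theta$ and a subspace $L\subset W$,
\begin{align}\label{count}
\|E_Dw\|^2\ge\Theta\|w\|^2\ \text{ for all }w\in L\quad\Longrightarrow\quad p\ge\dim L ,
\end{align}
because $L\cap\tilde W=\{0\}$.

\section{Some auxiliary eigenvalue problems and a lower bound}\label{sec:3}

Fix $\Theta>1$, and let $m_k$ be defined by \eqref{family}. Exchanging $i$ and $j$ only replaces $t$ by $1/t$, so $m_k$ does not depend on their order.

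Averaging carries a function on $\Omega_i$ into $\Omega_j$, and conversely. The energy so transferred is controlled on a subspace $V_k\subset U_k$ if
\begin{align}\label{cross}
\|D_k^{(i)}x\|_{S_k^{(j)}}^2<\Theta\|x\|_{\bar S_k^{(i)}}^2,\qquad
\|D_k^{(j)}x\|_{S_k^{(i)}}^2<\Theta\|x\|_{\bar S_k^{(j)}}^2,\qquad 0\ne x\in V_k .
\end{align}
Problem \eqref{psw} asks for more, since it bounds each left side by both right sides. We now find the scaling for which $V_k$ is largest.

The tool is a lemma on two quadratic forms. Its case $r=1$ is Yuan's lemma \cite{Yu}. It is also a real counterpart, for definite subspaces, of the theorem of Li and Sze on isotropic subspaces of Hermitian pairs \cite{LS}, which is likewise proved by a canonical form and a pairing of diagonal entries.

\begin{lemma}\label{lem:forms}
Let $q_0,q_1$ be quadratic forms on $\mathbb R^d$, and put $q_\tau=(1-\tau)q_0+\tau q_1$. If $\ind q_\tau\ge r$ for all $\tau\in[0,1]$, then $q_0$ and $q_1$ are both positive definite on some subspace of dimension $r$.
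\end{lemma}

\begin{proof}
Let $r\ge1$, and let $Q_\tau$ be the matrix of $q_\tau$. By compactness, the $r$-th largest eigenvalue of $Q_\tau$ is at least some $3\delta>0$ on $[0,1]$. We may replace $Q_0,Q_1$ by any symmetric matrices with $Q_\nu-2\delta I\le Q_\nu'\le Q_\nu$, because this keeps the hypothesis and strengthens the conclusion. Hence we may assume that $Q_1$ is nonsingular and that $Q_1^{-1}Q_0$ has $d$ distinct eigenvalues. These conditions fail only on the zero set of a nonzero polynomial.

Eigenvectors $v,v'$ for different eigenvalues satisfy $v^TQ_0v'=v^TQ_1v'=0$, and so $v^TQ_1v\ne0$. Thus $\mathbb R^d$ is a direct sum of lines (real eigenvalues) and planes (conjugate pairs), mutually orthogonal for both forms.

Consider a plane, with $Q_0v=\zeta Q_1v$ and $\zeta\notin\mathbb R$. Scale $v$ so that $v^TQ_1v=2$. For $x=\re(zv)$ with $z\in\mathbb C$ we get
\begin{align*}
q_1(x)=\re(z^2),\qquad q_0(x)=\re(\zeta z^2).
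\end{align*}
Replacing $z^2$ by $-z^2$ reverses both signs, so the plane contributes at most one to $\ind q_\tau$. Both values are positive if $\arg z^2=-\frac12\arg\zeta$, where $|\arg\zeta|<\pi$. Select such a vector in each plane. Select also a nonzero vector in each line on which both forms are positive. Let $r-r'$ be the number of vectors selected so far. If $r'\le0$ we are done.

Discard the lines on which no $q_\tau$ is positive. Each remaining line has a generator of one of two kinds:
\begin{align*}
q_\tau(e_l)=\alpha_l-\tau,\quad 0<\alpha_l\le1,\qquad\text{or}\qquad q_\tau(f_l)=\tau-\beta_l,\quad0\le\beta_l<1 .
\end{align*}
Order them so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. For every $\tau$, at least $r'$ of these values are positive. Taking $\tau=0$ and $\tau=1$ shows that there are at least $r'$ lines of each kind.

We claim that $\beta_{r'+1-l}<\alpha_l$ for $1\le l\le r'$. Otherwise, at $\tau=\alpha_l$, at most $l-1$ values of the first kind and at most $r'-l$ of the second would be positive, which is too few. Hence
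\begin{align*}
q_\tau(e_l+f_{r'+1-l})=\alpha_l-\beta_{r'+1-l}>0\qquad\text{for all }\tau .
\end{align*}
Select these $r'$ sums. We now have $r$ vectors which are positive and mutually orthogonal for both forms, and their span is the required subspace.
\end{proof}

The interface problem can now be solved exactly.

\begin{theorem}\label{thm:face}
Under Assumption \ref{ass}, the least codimension of a subspace $V_k\subset U_k$ for which some scaling satisfies \eqref{cross} is $m_k$. A scaling attaining it can be chosen so that the first inequality of \eqref{cross} holds, with $\le$, on all of $U_k$.
\end{theorem}

\begin{proof}
For $(a,b)\in U_k\times U_k$ and $x=a+b$, define
\begin{align}\label{q01}
q_0(a,b)=\Theta\|x\|_{\bar S_k^{(i)}}^2-\|a\|_{S_k^{(j)}}^2,\qquad
q_1(a,b)=\Theta\|x\|_{\bar S_k^{(j)}}^2-\|b\|_{S_k^{(i)}}^2 .
\end{align}
Both forms have index $n_k$. For $t>0$, identity \eqref{parsum} gives
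\begin{align*}
q_0+tq_1=\Theta\|x\|_{\bar S_k^{(i)}+t\bar S_k^{(j)}}^2-\|x\|_{S_k^{(j)}:tS_k^{(i)}}^2-\|a'\|_{S_k^{(j)}+tS_k^{(i)}}^2 ,
\end{align*}
where $a'$ is $a$ minus a linear function of $x$. Since $(x,a')$ are coordinates, $\ind(q_0+tq_1)$ is the number of eigenvalues of \eqref{family} below $\Theta$. Therefore $\min_\tau\ind q_\tau=n_k-m_k$.

If \eqref{cross} holds, then every $q_\tau$ is positive definite on $\{(D_k^{(i)}x,D_k^{(j)}x):x\in V_k\}$. Thus $\dim V_k\le n_k-m_k$.

Conversely, Lemma \ref{lem:forms} gives a subspace of dimension $n_k-m_k$ on which $q_0$ and $q_1$ are positive definite. The map $(a,b)\mapsto a+b$ is injective there, since $q_0\le0$ when $a+b=0$. Let $V_k$ be its image, and define $D_k^{(i)}(a+b)=a$ on $V_k$. Extend $D_k^{(i)}$ by zero on the $\bar S_k^{(i)}$-orthogonal complement of $V_k$, and put $D_k^{(j)}=I-D_k^{(i)}$. Then \eqref{cross} holds, and orthogonality extends its first inequality to $U_k$.
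\end{proof}

We next show that no standard method can avoid \eqref{cross}.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and consider a standard BDDC method with any scaling, $p$ primal unknowns and $\lambda_{\max}(\hat G)<\Theta$.
\begin{itemize}
\item[(a)] If $\tilde W$ is of interface type, then $m_k\le\sum_{l\in\cM_i\cup\cM_j}p_l$ for every $k$, and $\sum_km_k\le(2C_F-1)\,p$.
\item[(b)] For arbitrary $\tilde W$, $\sum_km_k\le2C_F(C_F+1)\,p$.
\end{itemize}
\end{theorem}

\begin{proof}
Given $x\in U_k$, let $w\in W$ equal $H_k^{(i)}x$ on $\Omega_i$ and vanish on the other subdomains. As $\Omega_i$ and $\Omega_j$ share only $F_k$, the component $(E_Dw)^{(j)}$ is the extension of $D_k^{(i)}x$ by zero. Hence
\begin{align}\label{test}
\|w\|=\|x\|_{\bar S_k^{(i)}},\qquad \|(E_Dw)^{(j)}\|_{S^{(j)}}=\|D_k^{(i)}x\|_{S_k^{(j)}} .
\end{align}

(a) The requirement $w\in\tilde W$ amounts to $\sum_{l\in\cM_i}p_l$ linear conditions on $x$. Under them, \eqref{test} and \eqref{lmax} give the first inequality of \eqref{cross}. The second follows in the same way from $\sum_{l\in\cM_j}p_l$ conditions. The $p_k$ conditions coming from $F_k$ are the same in both cases, so Theorem \ref{thm:face} gives the bound on $m_k$. In the sum over $k$, each $p_l$ occurs at most $2C_F-1$ times.

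(b) For an ordered pair $(i,j)$ of neighbors, let $Y_{ij}\subset U_k$ be spanned by the eigenvectors of
\begin{align*}
(D_k^{(i)})^TS_k^{(j)}D_k^{(i)}v=\lambda\bar S_k^{(i)}v
\end{align*}
with $\lambda\ge\Theta$. The first inequality of \eqref{cross} holds on the span of the other eigenvectors. So Theorem \ref{thm:face} gives $m_k\le\dim Y_{ij}+\dim Y_{ji}$.

Let $\mathcal N_i$ consist of $i$ and its neighbors. Say that two different pairs $(i,j)$ and $(i',j')$ conflict if $j'\in\mathcal N_i$ or $i'\in\mathcal N_j$. This relation is symmetric, and each pair conflicts with fewer than $2C_F(C_F+1)$ others. Greedy coloring therefore divides the pairs into $2C_F(C_F+1)$ classes without conflicts.

Fix a class. Its first indices are distinct, and so are its second indices. For each of its pairs, $i$ is the only first index of the class in $\mathcal N_j$. Choose $x_{ij}\in Y_{ij}$ for every pair in the class, and let $w$ be the sum of the corresponding vectors in \eqref{test}. Then
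\begin{align*}
\|E_Dw\|^2\ge\sum\|D_k^{(i)}x_{ij}\|_{S_k^{(j)}}^2\ge\Theta\sum\|x_{ij}\|_{\bar S_k^{(i)}}^2=\Theta\|w\|^2 .
\end{align*}
By \eqref{count}, the sum of $\dim Y_{ij}$ over the class is at most $p$. Summing over the classes proves (b).
\end{proof}

\begin{remark}\label{rem:psw}
Theorem \ref{thm:face} shows that $m_k$ never exceeds the number of eigenvalues $\lambda\ge\Theta$ of \eqref{psw}, whatever the scaling. There is a converse when the two sides are alike. If $\gamma^{-1}\bar S_k^{(i)}\le\bar S_k^{(j)}\le\gamma\bar S_k^{(i)}$, simultaneous diagonalization gives
\begin{align*}
\bar S_k^{(i)}+\bar S_k^{(j)}\le\gamma^{-1}(1+\gamma)^2\,\big(\bar S_k^{(i)}:\bar S_k^{(j)}\big).
\end{align*}
For deluxe scaling the left matrix of \eqref{psw} is $S_k^{(i)}:S_k^{(j)}$. Taking $t=1$ in \eqref{family}, we see that the deluxe algorithm of \cite{PSW} with tolerance $\gamma^{-1}(1+\gamma)^2\Theta$ then selects at most $m_k$ primal unknowns on $F_k$.
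\end{remark}

\section{Adaptive BDDC preconditioner}\label{sec:4}

Conditions \eqref{cross} control the energy that $E_D$ sends to the neighbors. They do not control the energy that it creates within a subdomain by weighting its interfaces differently. We remove that energy by a local solve.

For a given scaling, define the block diagonal matrices on $W^{(i)}$
\begin{align*}
D^{(i)}=\diag\big(D_k^{(i)}\big),\qquad
T^{(i)}=C_F\diag\big(S_k^{(j)}\big),\qquad
\bar T^{(i)}=C_F^{-1}\diag\big(\bar S_k^{(j)}\big),
\end{align*}
where $k$ runs through $\cM_i$. For $w\in W$, let $g^{(i)}=(w_k^{(i)}-w_k^{(j)})_{k\in\cM_i}$ be its jumps around $\Omega_i$, and put
\begin{align}\label{zc}
z^{(i)}=(w-E_Dw)^{(i)}=(I-D^{(i)})g^{(i)},\qquad
c^{(i)}=(S^{(i)}+T^{(i)})^{-1}S^{(i)}z^{(i)} .
\end{align}
The corrected averaging operator $E:W\to\hat W$ is
\begin{align}\label{defE}
(Ew)_k=(E_Dw)_k+c_k^{(i)}+c_k^{(j)} .
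\end{align}
The corrections vanish when there are no jumps, so $E$ is the identity on $\hat W$. Apart from the factor $C_F$, the matrix $S^{(i)}+T^{(i)}$ is the assembled local Schur complement of \cite{CGM}.

The primal unknowns come from the symmetric eigenvalue problem on $W^{(i)}$
\begin{align}\label{sub}
(I-D^{(i)})^T\big(S^{(i)}:T^{(i)}\big)(I-D^{(i)})\,g=\lambda\big(S^{(i)}:\bar T^{(i)}\big)g .
\end{align}
Eigenvalue problems on whole subdomain boundaries are also used, for a given scaling, by Spillane and Rixen \cite{SR}.

\begin{algorithm}\label{alg}
Let a tolerance $\Theta>1$ be given.
\begin{description}
\item[Step 1.] On each interface, take a scaling with both properties of Theorem \ref{thm:face}, for either order of the two subdomains.
\item[Step 2.] On each subdomain, compute the eigenvectors $g_{i,1},\dots,g_{i,r_i}$ of \eqref{sub} with $\lambda>2C_F^2\Theta$. Put $\phi_{i,l}=(S^{(i)}:\bar T^{(i)})g_{i,l}$.
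\item[Step 3.] On each interface, let $Z_k$ be spanned by the components in $U_k$ of all $\phi_{i,l}$ and $\phi_{j,l}$. Define $\tilde W$ by \eqref{itype}.
\item[Step 4.] Define $M_{BDDC}^{-1}$ by \eqref{bddc}, with $E$ from \eqref{defE}.
\end{description}
\end{algorithm}

Step 1 involves no search over $t$. If the pencil of the forms \eqref{q01} has simple eigenvalues, the proof of Lemma \ref{lem:forms} requires one eigendecomposition of order $2n_k$ and a sorting. Otherwise it requires a small perturbation first. Since $\tilde W$ is of interface type, $\tilde S^{-1}$ is applied by the usual change of basis, local solves and coarse solve. Each application of $E$ or $E^T$ adds one solve with $S^{(i)}+T^{(i)}$ per subdomain and one exchange between neighbors.

\section{Analysis of the condition number and the coarse dimension}\label{sec:5}

We first bound the largest eigenvalue.

\begin{lemma}\label{lem:cond}
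Algorithm \ref{alg} gives $\lambda_{\max}(\hat G)\le8C_F^2\Theta$.
\end{lemma}

\begin{proof}
Let $w\in\tilde W$. By \eqref{zc} and \eqref{defE},
\begin{align*}
(w-Ew)^{(i)}=\big(z^{(i)}-c^{(i)}\big)-\big(c_k^{(j)}\big)_{k\in\cM_i}.
\end{align*}
We apply \eqref{basic} to the last vector, sum over $i$, and collect the terms belonging to each correction:
\begin{align}
\|w-Ew\|^2&\le2\sum_i\Big(\|z^{(i)}-c^{(i)}\|_{S^{(i)}}^2+C_F\sum_{k\in\cM_i}\|c_k^{(j)}\|_{S_k^{(i)}}^2\Big)\nonumber\\
&=2\sum_i\Big(\|z^{(i)}-c^{(i)}\|_{S^{(i)}}^2+\|c^{(i)}\|_{T^{(i)}}^2\Big)
=2\sum_i\|z^{(i)}\|_{S^{(i)}:T^{(i)}}^2 .\label{e1}
\end{align}
The last equality holds because $c^{(i)}$ gives the best splitting in \eqref{parsum}.

The primal constraints imply $\phi_{i,l}^Tg^{(i)}=0$ for $1\le l\le r_i$. So $g^{(i)}$ lies in the span of the eigenvectors of \eqref{sub} with $\lambda\le2C_F^2\Theta$, and
\begin{align}\label{e2}
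\|z^{(i)}\|_{S^{(i)}:T^{(i)}}^2\le2C_F^2\Theta\,\|g^{(i)}\|_{S^{(i)}:\bar T^{(i)}}^2 .
\end{align}
Finally, $g^{(i)}=w^{(i)}-(w_k^{(j)})_{k\in\cM_i}$. By \eqref{parsum} and \eqref{basic},
\begin{align}\label{e3}
\sum_i\|g^{(i)}\|_{S^{(i)}:\bar T^{(i)}}^2
\le\sum_i\Big(\|w^{(i)}\|_{S^{(i)}}^2+\frac1{C_F}\sum_{k\in\cM_i}\|w^{(j)}\|_{S^{(j)}}^2\Big)\le2\|w\|^2 .
\end{align}
Combining \eqref{e1}--\eqref{e3} with \eqref{lmax} proves the lemma.
\end{proof}

The choice of scaling has not been used so far. It determines how many eigenvectors are selected.

\begin{lemma}\label{lem:dim}
In Algorithm \ref{alg}, $r_i\le\sum_{k\in\cM_i}m_k$ for every $i$.
\end{lemma}

\begin{proof}
By \eqref{parsum}, every $g\in W^{(i)}$ can be written as $g=u-y$, with $u$ and $y$ linear in $g$ and
\begin{align*}
\|u\|_{S^{(i)}}^2+\|y\|_{\bar T^{(i)}}^2=\|g\|_{S^{(i)}:\bar T^{(i)}}^2 .
\end{align*}
For $k\in\cM_i$, consider the inequalities
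\begin{align}\label{uy}
\|D_k^{(i)}u_k\|_{S_k^{(j)}}^2\le\Theta\|u_k\|_{\bar S_k^{(i)}}^2,\qquad
\|D_k^{(j)}y_k\|_{S_k^{(i)}}^2\le\Theta\|y_k\|_{\bar S_k^{(j)}}^2 .
\end{align}
By Theorem \ref{thm:face}, one of them always holds, and the other holds when its argument lies in $V_k$. Hence \eqref{uy} holds for all $k\in\cM_i$ when $g$ lies in a subspace of codimension at most $\sum_{k\in\cM_i}m_k$.

Take such a $g$, and put $\gamma=C_F\sqrt\Theta\ge2$. From \eqref{uy} and \eqref{basic},
\begin{align*}
\|D^{(i)}u\|_{T^{(i)}}^2&\le C_F\Theta\sum_{k\in\cM_i}\|u_k\|_{\bar S_k^{(i)}}^2\le\gamma^2\|u\|_{S^{(i)}}^2,\\
\|(I-D^{(i)})y\|_{S^{(i)}}^2&\le C_F\sum_{k\in\cM_i}\|D_k^{(j)}y_k\|_{S_k^{(i)}}^2\le\gamma^2\|y\|_{\bar T^{(i)}}^2 .
\end{align*}
Now use \eqref{parsum} with the splitting
\begin{align*}
(I-D^{(i)})g=\big[u-(I-D^{(i)})y\big]-D^{(i)}u .
\end{align*}
It measures $D^{(i)}u$ in the $T^{(i)}$-norm only, which is the purpose of the correction. We obtain
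\begin{align*}
\|(I-D^{(i)})g\|_{S^{(i)}:T^{(i)}}^2
&\le\big(\|u\|_{S^{(i)}}+\gamma\|y\|_{\bar T^{(i)}}\big)^2+\gamma^2\|u\|_{S^{(i)}}^2\\
&\le(1+\gamma+\gamma^2)\|g\|_{S^{(i)}:\bar T^{(i)}}^2\le2\gamma^2\|g\|_{S^{(i)}:\bar T^{(i)}}^2 .
\end{align*}
Since $2\gamma^2=2C_F^2\Theta$, the min-max principle for \eqref{sub} gives the claim.
\end{proof}

Together with the lower bound of Section \ref{sec:3}, the two lemmas give the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\Theta>1$. Algorithm \ref{alg} gives
\begin{align*}
\kappa(\hat G)\le8C_F^2\,\Theta ,
\end{align*}
and its number $p_{\rm alg}$ of primal unknowns is at most $2C_F\sum_km_k$. In particular,
\begin{align*}
p_{\rm alg}\le2C_F(2C_F-1)\,\popt(\Theta),\qquad
p_{\rm alg}\le4C_F^2(C_F+1)\,\popt^*(\Theta).
\end{align*}
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:cond} and $\lambda_{\min}(\hat G)\ge1$. Since $\dim Z_k\le r_i+r_j$, Lemma \ref{lem:dim} gives $p_{\rm alg}\le C_F\sum_ir_i\le2C_F\sum_km_k$. Now apply Theorem \ref{thm:lower} to methods attaining $\popt(\Theta)$ and $\popt^*(\Theta)$.
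\end{proof}

\begin{remark}
The comparison is also local. Take any standard method of interface type with $\lambda_{\max}(\hat G)<\Theta$, and count its primal unknowns on the interfaces of $\Omega_i$, $\Omega_j$ and their neighbors. By Lemma \ref{lem:dim} and Theorem \ref{thm:lower}(a), Algorithm \ref{alg} places at most $2C_F$ times that number on $F_k$.
\end{remark}

\section{Examples}\label{sec:6}

The examples are analytical. Let $\Omega$ be a rectangular array of unit squares, let $s\ge1$ and $n\ge4$, and put $m=\lfloor(n-1)/3\rfloor$. Each square has a uniform triangulation with $n$ or $\beta n$ cells per direction, in a checkerboard pattern, where $\beta$ is a positive integer.

We use the standard multiplier spaces on the interface meshes of width $1/n$. They consist of continuous piecewise polynomials of degree $s$, with degree $s-1$ on the two end elements. Their $L^2$ pairing with the finite element traces on that mesh which vanish at the endpoints is nondegenerate \cite{BMP,Wo}. The meshes are nested, so these traces are available on both sides, and independently on each interface. Thus Assumption \ref{ass} holds for $\varepsilon>0$.

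Let $S_*^{(i)}$ be the matrix \eqref{defS} for $\rho=\varepsilon=1$. We use two kinds of subdomains.
\begin{itemize}
\item A \emph{plain} subdomain with parameter $\alpha>0$ has $\rho=\varepsilon=1/\alpha$. Then $S^{(i)}=\alpha S_*^{(i)}$.
\item A \emph{channel} subdomain has interfaces as its left and right sides, and $\varepsilon=1$. In local coordinates, $\rho=\eta\ge1$ on the strips $(3l-2)/n<x_2<3l/n$, $1\le l\le m$, and $\rho=1$ elsewhere. Then $S^{(i)}\le S_*^{(i)}$.
\end{itemize}
Let $\mu_l(x_2)$ be the hat function of integral one supported on the cross-section of the $l$-th strip. For $\xi\in\mathbb R^m$ put $\mu_\xi=\sum_l\xi_l\mu_l$. This function vanishes on the end elements, so it is a multiplier on each vertical interface.

\begin{lemma}\label{lem:channel}
Let $F_k$ be the left or right side of a channel subdomain $\Omega_i$. There is $c_0>0$, independent of $\eta$, such that
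\begin{align*}
\|\mu_\xi\|_{S_k^{(i)}}^2\ge c_0|\xi|^2,\qquad \|\mu_\xi\|_{\bar S_k^{(i)}}^2\le n\eta^{-1}|\xi|^2\qquad\text{for all }\xi\in\mathbb R^m .
\end{align*}
\end{lemma}

\begin{proof}
Let $v(x_2)$ equal $\xi_l$ on the $l$-th strip, vanish at $x_2=0$ and $x_2=1$, and be linear in between. Then $v\in X(\Omega_i)$ and $\int_{F_k}v\mu_\xi=|\xi|^2$. Its energy is a quadratic form in $\xi$ which does not depend on $\eta$. So \eqref{defS} gives the first inequality.

For the second, extend $\mu_\xi$ by $\pm\mu_\xi$ on the opposite side and by zero on any other interfaces. With the appropriate sign, the numerator of \eqref{defS} is
\begin{align*}
\Big(\int_{\Omega_i}\mu_\xi(x_2)\,\partial_1v\Big)^2\le\eta^{-1}\|\mu_\xi\|_{L^2(0,1)}^2\int_{\Omega_i}\rho|\nabla v|^2 ,
\end{align*}
and $\|\mu_\xi\|_{L^2(0,1)}^2=\frac23n|\xi|^2$.
\end{proof}

\begin{example}\label{ex:1}
Take an array with at least three columns, colored red and black as a checkerboard. The black subdomains are plain with parameter $\alpha$. The red ones in the first and last columns are plain with parameter $1$. The other $N_c$ red ones are channel subdomains. The colors are assigned so that $N_c\ge N/6$.
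\end{example}

\begin{theorem}\label{thm:deluxe}
Fix the meshes in Example \ref{ex:1}, and let $0<\delta<1$ and $\Theta>1+\delta$. There is $\alpha$ such that the following hold for all large $\eta$.
\begin{itemize}
\item[(a)] A standard method without primal unknowns has $\lambda_{\max}(\hat G)\le1+\delta$. Hence $\popt(\Theta)=0$, and Algorithm \ref{alg} selects no primal unknowns.
\item[(b)] For every scaling, the rule \eqref{psw} selects at least $2mN_c$ primal unknowns.
\item[(c)] Every standard method with deluxe or multiplicity scaling and $\lambda_{\max}(\hat G)<\Theta$ has $p\ge mN_c$, even if its constraints are global.
\end{itemize}
\end{theorem}

\begin{proof}
Every interface has a black side. So we can choose $\alpha$ such that
\begin{align}\label{dn}
\sum_{i\ \rm red}\|R_iu\|_{S_*^{(i)}}^2\le\delta\sum_{j\ \rm black}\|R_ju\|_{S^{(j)}}^2\qquad\text{for all }u\in\hat W .
\end{align}

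(a) Give weight $I$ to the black side and $0$ to the red side of each interface. This is the classical Dirichlet--Neumann choice (see \cite{TW}). Then $E_Dw$ agrees with $w$ on the black subdomains, and \eqref{dn} gives $\|E_Dw\|^2\le(1+\delta)\|w\|^2$ on $W$. The last claim follows from Theorem \ref{thm:main}.

(b) Let $F_k$ be a vertical side of a channel subdomain $\Omega_i$. Taking $u$ supported on $F_k$ in \eqref{dn} gives $S_k^{(i)}\le S_k^{(j)}$. By \eqref{parsum}, the left matrix of \eqref{psw} is at least $S_k^{(i)}:S_k^{(j)}\ge\frac12S_k^{(i)}$. The right matrix is at most $\bar S_k^{(i)}$. By Lemma \ref{lem:channel}, \eqref{psw} has $m$ eigenvalues of size at least $c_0\eta/(2n)$.

(c) For deluxe scaling, put $\Sigma=S_k^{(i)}+S_k^{(j)}\le2S_k^{(j)}$. Then
\begin{align*}
c_0|\xi|^2\le\|\mu_\xi\|_{S_k^{(i)}}^2=\mu_\xi^T\Sigma D_k^{(i)}\mu_\xi\le2\|\mu_\xi\|_{S_k^{(j)}}\|D_k^{(i)}\mu_\xi\|_{S_k^{(j)}} .
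\end{align*}
The SPD matrices $S_k^{(j)}$ and $\bar S_k^{(j)}$ do not depend on $\eta$. Hence $\|D_k^{(i)}\mu_\xi\|_{\bar S_k^{(j)}}^2\ge c_1|\xi|^2$, with $c_1>0$ independent of $\eta$. For multiplicity scaling this inequality is immediate.

On each channel subdomain put $w^{(i)}=H_k^{(i)}\mu_{\xi^{(i)}}$, where $F_k$ is its left side and $\xi^{(i)}\in\mathbb R^m$. Put $w=0$ on all other subdomains. The left neighbors are distinct, so \eqref{basic} and Lemma \ref{lem:channel} give
\begin{align*}
\|E_Dw\|^2\ge c_1\sum_i|\xi^{(i)}|^2\ge c_1n^{-1}\eta\,\|w\|^2 .
\end{align*}
These vectors form a space of dimension $mN_c$, and \eqref{count} applies for large $\eta$.
\end{proof}

Since $\dim\hat W\le2snN$, the counts in (b) and (c) are at least a fraction of $\dim\hat W$ that depends only on $s$. The next example explains why we changed the averaging as well as the scaling.

\begin{example}\label{ex:2}
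Take three subdomains in a row. The middle one $\Omega_2$ is a channel subdomain with left side $F_L$ and right side $F_R$. Its neighbors $\Omega_1$ and $\Omega_3$ are plain with parameters $\alpha_1$ and $\alpha_3$.
\end{example}

\begin{theorem}\label{thm:nogo}
Fix the meshes in Example \ref{ex:2}, and let $\Theta>1$ and $K>1$. There are $\eta$ and $\alpha$ with the following properties.
\begin{itemize}
\item[(a)] If $(\alpha_1,\alpha_3)$ is $(\alpha,\alpha)$ or $(1/\alpha,1/\alpha)$, then $\popt(\Theta)=0$.
\item[(b)] If $(\alpha_1,\alpha_3)=(\alpha,1/\alpha)$, then $\popt^*(K)\ge m$, while Algorithm \ref{alg} with tolerance $\Theta$ selects no primal unknowns.
\item[(c)] Consider a rule that produces standard methods of interface type, with any scaling, and determines each $p_k$ from the two subdomains at $F_k$ alone. If it achieves $\lambda_{\max}(\hat G)<K$ on the problem in (b), it selects at least $m/2$ primal unknowns on one of the problems in (a).
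\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:channel} we can fix $\eta$ so that
\begin{align}\label{ratio}
\|\mu_\xi\|_{S_R^{(2)}}^2\ge4K\|\mu_\xi\|_{\bar S_R^{(2)}}^2\qquad\text{for all }\xi .
\end{align}
Let $0<\delta<\Theta-1$ and $B=\diag(S_*^{(1)},S_*^{(3)})$. Choose $\alpha$ so large that
\begin{align}\label{alpha}
S^{(2)}\le\delta\alpha B,\qquad \alpha^{-1}B\le\delta S^{(2)},\qquad
S_L^{(2)}\le\alpha S_*^{(1)},\qquad \alpha^{-1}S_*^{(3)}\le\bar S_R^{(2)} .
\end{align}

(a) Give weight $I$ to the outer subdomains in the first case, and to the middle one in the second. The first two inequalities of \eqref{alpha} give $\|E_Dw\|^2\le(1+\delta)\|w\|^2$ on $W$.

(b) Take any scaling. For $x=\mu_\xi\in U_R$, write $H_R^{(2)}x=(y,x)$ and put
\begin{align*}
w^{(1)}=0,\qquad w^{(2)}=(y,x),\qquad w^{(3)}=x .
\end{align*}
The last inequality of \eqref{alpha} gives $\|w\|^2\le2\|x\|_{\bar S_R^{(2)}}^2$. The average $E_Dw$ equals $a=D_L^{(2)}y$ on $F_L$ and $x$ on $F_R$. By the triangle inequality and the third inequality of \eqref{alpha},
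\begin{align*}
\|x\|_{S_R^{(2)}}^2\le2\|(a,x)\|_{S^{(2)}}^2+2\|a\|_{S^{(1)}}^2\le2\|E_Dw\|^2 .
\end{align*}
With \eqref{ratio}, this gives $\|E_Dw\|^2\ge K\|w\|^2$ on a space of dimension $m$. So $\popt^*(K)\ge m$ by \eqref{count}.

The subdomains at $F_L$ are those of the first problem in (a), and the subdomains at $F_R$ are those of the second. Since $m_k$ depends only on the two subdomains at $F_k$, part (a) and Theorem \ref{thm:lower} give $m_L=m_R=0$. Hence $p_{\rm alg}=0$.

(c) On the problem in (b), the rule must have $p_L\ge m/2$ or $p_R\ge m/2$. It takes the same $p_L$ on the first problem in (a), and the same $p_R$ on the second.
\end{proof}

Here $C_F=2$, the number $K$ is arbitrary, and $m$ grows linearly with $n$. Thus no rule as in (c) satisfies an analogue of Theorem \ref{thm:main}, whatever the constants. This covers \eqref{psw}, and also the pairwise and interface eigenvalue problems of \cite{MS,KC,KRR,KCW} when they are applied to the mortar system.

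\section{Conclusions}\label{sec:7}

For mortar systems with positive definite local Schur complements, the eigenvalue problems \eqref{family} bound from below the coarse dimension of every standard BDDC method. With the scaling that solves the interface problem exactly and a locally corrected averaging, a comparable number of primal unknowns suffices. The loss in condition number and in coarse dimension depends only on the number of interfaces per subdomain. With the standard averaging, neither deluxe scaling nor any two-subdomain selection rule has this property.

The constants are worst-case bounds and are not claimed to be sharp. The analysis is in exact arithmetic, and the algorithm has not been tested numerically. The proof of Theorem \ref{thm:face} uses the fact that each multiplier belongs to exactly two subdomains, so that only two quadratic forms arise. Unknowns shared by three or more subdomains are not covered.

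\end{document}
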